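\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conse}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newcommand{\defi}{\stackrel{\triangle}{=}}

\title{A Short Proof of Convergence for AIMD Congestion Control\\
with a Drop Tail Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the deterministic hybrid model of synchronized AIMD (Additive
Increase Multiplicative Decrease) connections that have equal propagation delays
and share one Drop Tail router. Avrachenkov, Ayesta and Piunovskiy proved that
in this model the window, observed after each reduction, converges to one of at
most two limits, and that a threshold on the initial window decides which. We
give a short, self-contained proof of this theorem for all values of the
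parameters. The trajectories are indexed by how far the queue would fall if it
could become negative. An empty buffer then merely truncates the index, and one
elementary estimate covers all trajectories. As a by-product, we reduce the known
conditions for the absence of cycles with multiple jumps to two inequalities.

\medskip
\noindent{\bf Key-words:} TCP/IP modeling, AIMD, hybrid model, limit cycle,
piecewise contraction
\end{abstract}

\section{Introduction}

A TCP connection in the Congestion Avoidance phase enlarges its window by a fixed
amount per Round Trip Time and multiplies it by a factor $\beta<1$ when it learns
of a loss. If the bottleneck router uses Drop Tail, losses occur when its buffer
is full, and the sender hears of them one Round Trip Time later. The window and
the queue therefore form a hybrid system, in which continuous motion alternates
with jumps. Two features complicate its analysis. The buffer may stay empty for a
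while between two overflows, and several reductions in a row may be needed to end
one overflow.

The model studied here is due to Hespanha, Bohacek, Obraczka and Lee
\cite{HBOL01}, who used a contraction argument to study convergence under a
condition that excludes multiple jumps. Avrachenkov, Ayesta and Piunovskiy
\cite[Theorem~1]{AAP07} proved convergence for all parameter values and found that
two limit cycles can coexist. They first let the queue take negative values. For
that auxiliary system they bound the number of jumps (their Lemma~1), locate
thresholds in the parameter space (Lemmas~2 and~4(a)), prove a contraction
estimate (Lemma~3) and find two invariant intervals (Lemma~4(b)). Then they
restore the constraint on the queue by examining five cases. We know of no other
proof of the full theorem. We have not been able to consult the journal version
\cite{AAP10}, so all comparisons refer to \cite{AAP07}. The corresponding model
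with multiplicative increase is studied in \cite{ZPAA10}.

The return map of the model is a piecewise contraction of an interval. An
injective map of this kind with $n$ pieces has at most $n$ periodic orbits
\cite{NP12}. However, already with two increasing pieces it may have no periodic
orbit at all (see, e.g., \cite{LN17}), so contraction alone does not yield the
theorem. What helps here is that the pieces are non-increasing.

The paper has two parts. In the first part
(Sections~\ref{sec:model}--\ref{sec:converge}) we prove the convergence theorem.
From \cite{AAP07} we keep two ideas, used there for the auxiliary system: the
bound on the slope of the return map, and its use to show that the two sides of a
threshold are invariant. Our contribution consists of two simplifications. First,
we index the trajectories by their depth. This gives one formula for the return
map whether or not the buffer empties, and it reduces the slope bound to a
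comparison of $e^{-s}+s-1$ with $s^2/2$. Second, the inequality that gives
invariance turns out to bound the number of jumps as well. As a result, the
separate bound on the jumps, the thresholds in the parameter space and the five
cases are no longer needed.

In the second part (Section~\ref{sec:multijumps}) we derive from the same formula
the conditions of \cite[Theorem~2]{AAP07} for the absence of multiple jumps. The
first part does not depend on the second. We do not revisit the other results of
\cite{AAP07}, on the shape of cycles and on buffer sizing.

The proofs are collected in the Appendix and use only elementary calculus.

\section{Mathematical model}
\label{sec:model}

We use the normalized variables of \cite{AAP07}. Time $s$ is counted in Round Trip
Times, and data are measured in units of the total window increment per Round
Trip Time. Let $v>0$ be the total window, $y\in[0,b]$ the queue, $b\ge0$ the
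buffer size, $q>0$ the Bandwidth-Delay Product and $\beta\in(0,1)$ the decrease
factor. Put
$$
A\defi b+q,\qquad I\defi[\beta A,A),\qquad z\defi v-y-q.
$$
Between jumps,
\begin{equation}\label{dyn}
\frac{dv}{ds}=1,\qquad
\frac{dy}{ds}=
\begin{cases}
0, & \text{if } y=0,\ z<0, \text{ or } y=b,\ z>0;\\
z, & \text{otherwise.}
\end{cases}
\end{equation}
The overflow begins at the first moment $s^*$ when $y=b$ and $v\ge A$. The buffer
stays full for one more time unit, and then the window jumps:
\begin{equation}\label{jump}
v(s^*+1+0)=\beta^k\,v(s^*+1-0),\qquad
k=\min\{i\ge1:\ \beta^i\,v(s^*+1-0)<A\}.
\end{equation}
The jump is called \emph{multiple} if $k>1$.

Every trajectory overflows, because $z\ge1$ once $v\ge A+1$. By the minimality of
$k$, after the jump we have $y=b$ and $v\in I$. Hence it suffices to consider
initial conditions $y_0=b$, $v_0\in I$. For $b>0$, the moment $s^*$ is then the
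first return of $y$ to the level $b$.

\section{Convergence of the trajectories}
\label{sec:converge}

For the trajectory starting from $y_0=b$, $v_0\in I$, let
$F(v_0)\defi v_0+s^*+1$ be the window just before the jump, and let $k(v_0)$ be the
number $k$ in (\ref{jump}). The successive windows just after the jumps are
$$
v_{i+1}=\varphi(v_i),\qquad\text{where}\quad
\varphi:I\to I,\quad \varphi(v)\defi\beta^{k(v)}F(v).
$$
Put
$$
K\defi\min\{i\ge1:\ \beta^i(A+1)<A\}.
$$
The following statement contains Theorem~1 of \cite{AAP07}.

\begin{theor}\label{th:conv}
Let $0<\beta<1$, $q>0$ and $b\ge0$. There is a constant $d<A$ such that
$$
\lim_{i\to\infty}v_i=
\begin{cases}
V_1, & \text{if } v_0\in I_1\defi\{v\in I:\ v\le d\};\\
V_2, & \text{if } v_0\in I_2\defi\{v\in I:\ v>d\},
\end{cases}
$$
where $V_j\in I_j$ is a fixed point of $\varphi$. The interval $I_1$ may be empty.
We have $k(v)=K+1$ on $I_1$ and $k(v)=K$ on $I_2$. Moreover, for $v_0\in I_j$,
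$$
|v_i-V_j|\le\beta^{\,i\,k(v_0)}\,|v_0-V_j|.
$$
\end{theor}

\begin{defin}
A {\em cycle} is one least period of a periodic trajectory. The number $k$ of
reductions at its jump is called its {\em order}.
\end{defin}

The order is well defined by the next statement.

\begin{conse}\label{co:cycles}
Every cycle contains exactly one moment of jump. There is always exactly one cycle
of order $K$. If $\beta^KF(\beta A)\ge A$, there is also exactly one cycle of order
$K+1$. There are no other cycles.
\end{conse}

\section{Absence of multiple jumps}
\label{sec:multijumps}

As in \cite{AAP07}, let $\tau_2$ be the positive solution of
\begin{equation}\label{tau}
\frac{\tau}{1-e^{-\tau}}=1+\frac{\beta}{1+\beta}\,(\tau+1)
\end{equation}
(we show below that there is exactly one), and put
$$
A_2^*\defi\frac{\beta(\tau_2+1)}{1-\beta^2}.
$$
For $b\ge0$, let $r\ge0$ solve $e^{-r}+r-1=b$, and put
$$
\Delta(b)\defi b+q-\beta(q+r+1).
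$$

\begin{theor}\label{th:single}
Let $0<\beta<1$, $q>0$ and $b\ge0$. The system has a single cycle, of order $1$, if
and only if $b+q>A_2^*$ or $\Delta(b)>0$.
\end{theor}

Solving these two inequalities for $b$ gives the six cases of
\cite[Theorem~2]{AAP07}. Put
$$
q_2^*\defi\beta A_2^*+\ln\frac{\tau_2}{1-e^{-\tau_2}},\qquad
C\defi-\ln(1-\beta)-\beta,\qquad
D\defi\ln(1-\beta)+\frac{2\beta}{1-\beta}.
$$
For $\frac{\beta}{1-\beta}<q\le D$, let $\underline b\le\bar b$ be the zeros of
$\Delta$.

\begin{conse}\label{co:six}
We have $\frac{\beta}{1-\beta}<q_2^*<A_2^*$. The system has a single cycle, of
order $1$, if and only if one of the following mutually exclusive conditions holds:
\begin{itemize}
\item[(a)] $q\le\frac{\beta}{1-\beta}$ and $b+q>A_2^*$;
\item[(b)] $q>A_2^*$;
\item[(c)] $\frac{\beta}{1-\beta}<q\le q_2^*$ and $b\notin[\underline b,A_2^*-q]$;
\item[(d)] $q_2^*<q\le A_2^*-C$, $q\le D$ and $b\notin[\underline b,\bar b]$;
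\item[(e)] $q_2^*<q\le A_2^*-C$ and $q>D$;
\item[(f)] $\max\{q_2^*,A_2^*-C\}<q\le A_2^*$.
\end{itemize}
\end{conse}

The lower bound on $q_2^*$ is the case $k=2$ of an inequality whose proof in
\cite[Lemma~6(b)]{AAP07} ends with a numerical check. Our proof of this case is
analytic.

\begin{example}
Take $\beta=1/2$ and $q=0.9$, so that $A_2^*\approx1.4965$. Then $K=2$ for
$b\le0.1$ and $K=1$ for $b>0.1$. By Corollaries~\ref{co:cycles}
and~\ref{co:six}(a), cycles of orders $1$ and $2$ coexist exactly when
$0.1<b\le A_2^*-0.9$. This agrees with Example~1 of \cite{AAP07}.
\end{example}

\section{Conclusions}

In the hybrid model of synchronized AIMD connections with a Drop Tail router,
convergence follows from one property: the window before a jump is a
non-increasing, $1$-Lipschitz function of the window after the previous jump. An
empty buffer only truncates this function, and truncation preserves the property.
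It would be interesting to find out which other laws of window increase share it.

\section*{Appendix}

{\bf The window before a jump.}

\begin{lemma}\label{l:F}
For $u\le v$ in $I$,
\begin{equation}\label{lip}
0\le F(u)-F(v)\le v-u.
\end{equation}
Moreover, $F(v)\to A+1$ as $v\uparrow A$.
\end{lemma}

\noindent\underline{Proof.} Let $\psi(s)\defi e^{-s}+s-1$. This function is strictly
convex, with minimum $\psi(0)=0$. For $h\ge0$, denote the roots of $\psi(s)=h$ by
$-a\le0\le c$, where $a=a(h)$ and $c=c(h)$. Since $\psi(-s)\ge s^2/2\ge\psi(s)$ for
$s\ge0$, we have
\begin{equation}\label{ac}
a\le\sqrt{2h}\le c.
\end{equation}

While no constraint is active, (\ref{dyn}) gives $y'=z$ and $z'=1-z$. Consider a
solution of these two equations that leaves the level $y=b$ with $z<0$, and shift
time so that $z$ vanishes at $s=0$. Then
$$
z=1-e^{-s},\qquad y=b-h+\psi(s)
$$
for some $h>0$. We call this solution the \emph{arc of depth $h$}. It is at the
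level $b$ at the moments $-a$ and $c$, and on that level $v=A+z$. So the arc
leaves the level $b$ and returns to it with the windows
$$
L(h)\defi A+1-e^{a(h)}\qquad\text{and}\qquad R(h)\defi A+1-e^{-c(h)},
$$
respectively. The function $L$ is a decreasing bijection of $(0,\infty)$ onto
$(-\infty,A)$. Hence every $v_0\in I$ equals $L(h)$ for exactly one $h$.

If $h\le b$, the trajectory from $v_0$ follows this arc. If $h>b$, it reaches $y=0$
with $z<0$, waits there until $z=0$, and then follows the rising half of the arc
of depth $b$. In both cases,
\begin{equation}\label{trunc}
F(L(h))=1+R(\min\{h,b\}).
\end{equation}
Letting $h\downarrow0$ gives the stated limit.

Differentiating $\psi(-a)=\psi(c)=h$, we get $a'=1/(e^a-1)$ and $c'=1/(1-e^{-c})$.
Therefore, by (\ref{ac}), for all $h>0$,
\begin{equation}\label{slope}
0<R'(h)=\frac1{e^{c}-1}\le\frac1c\le\frac1a\le\frac1{1-e^{-a}}=-L'(h).
\end{equation}
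Thus, as $h$ grows, the right-hand side of (\ref{trunc}) does not decrease, and it
gains no more than $L(h)$ loses. This is (\ref{lip}). \hfill$\blacksquare$

\bigskip
\noindent{\bf Convergence.}

\medskip
\noindent\underline{Proof of Theorem~\ref{th:conv}.} By Lemma~\ref{l:F}, $F\ge A+1$.
Hence $k(v)\ge K$ on $I$, with equality for $v$ close to $A$. Split $I$ into
$$
I_1=\{v\in I:\ \beta^KF(v)\ge A\},\qquad I_2=\{v\in I:\ \beta^KF(v)<A\}.
$$
Then $I_2$ is non-empty, and $k(v)=K$ on $I_2$. If $I_1$ is empty, take any
$d<\beta A$. In this case $\varphi$ maps $I_2=I$ into itself.

Otherwise, since $F$ is continuous and non-increasing, $I_1=[\beta A,d]$ and
$I_2=(d,A)$, where $d<A$ and $\beta^KF(d)=A$. Comparing $F(v)$ with $F(d)$ by
(\ref{lip}), we obtain
\begin{align*}
\beta A\le\beta^{K+1}F(v)&\le\beta A+(d-v)\le d &&\text{for } v\in I_1,\\
A>\beta^{K}F(v)&\ge A-(v-d)>d &&\text{for } v\in I_2.
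\end{align*}
Since $d<A$, the first line shows both that $k(v)=K+1$ on $I_1$ and that
$\varphi(I_1)\subset I_1$. The second line shows that $\varphi(I_2)\subset I_2$.

So each non-empty interval $I_j$ is mapped into itself by $\varphi=\beta^kF$, with
$k$ constant on $I_j$. By (\ref{lip}), this map is non-increasing and
$\beta^k$-Lipschitz. Take any $v\in I_j$. By monotonicity, the values of
$\varphi(u)-u$ at $u=v$ and at $u=\varphi(v)$ have a non-positive product, so
$\varphi$ has a fixed point $V_j\in I_j$. Finally,
$|v_{i+1}-V_j|\le\beta^k|v_i-V_j|$ whenever $v_0\in I_j$. \hfill$\blacksquare$

\medskip
\noindent\underline{Proof of Corollary~\ref{co:cycles}.} A periodic trajectory has
jumps, since $v$ increases between them. Its sequence $v_i$ is periodic and
convergent, hence constant and equal to $V_1$ or $V_2$. Conversely, each of these
fixed points gives a cycle. The interval $I_1$ is non-empty exactly when it
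contains $\beta A$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Multiple jumps.}

\medskip
\noindent\underline{Proof of Theorem~\ref{th:single}.} By Corollary~\ref{co:cycles},
the largest order of a cycle is $k(\beta A)$. So we must decide when
$\beta F(\beta A)<A$. Let $h$ be the depth of the arc starting at $\beta A$, and let
$a=a(h)$, $c=c(h)$. Then
\begin{equation}\label{start}
e^a-1=(1-\beta)A.
\end{equation}
Since $R$ is increasing and $R(b)=A+1-e^{-r}=q+r$, formula (\ref{trunc}) gives
$$
\beta F(\beta A)-A=\min\{G(A),-\Delta(b)\},\qquad\text{where}\quad
G(A)\defi\beta(1+R(h))-A.
$$
It remains to show that $G(A)<0$ if and only if $A>A_2^*$.

We have $G(A)=\beta(A+2-e^{-c})-A$. By (\ref{slope}), $1-e^{-c}$ grows no faster
than $e^a-1=(1-\beta)A$. Hence $G'\le\beta(2-\beta)-1=-(1-\beta)^2$. As
$G(0+)=\beta$, the function $G$ has exactly one zero, and it is negative exactly
to the right of that zero.

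To identify the zero, let $\tau=a+c$ be the duration of the arc. The map
$A\mapsto\tau$ is an increasing bijection of $(0,\infty)$ onto itself. Since
$R(h)=\beta A+\tau$, the equation $G(A)=0$ reads $A=\beta(\tau+1)/(1-\beta^2)$. By
(\ref{start}), this is equivalent to $e^a=1+\frac{\beta}{1+\beta}(\tau+1)$. On the
other hand, $\psi(-a)=\psi(c)$ gives
\begin{equation}\label{ea}
e^a=\frac{\tau}{1-e^{-\tau}}.
\end{equation}
Thus $G(A)=0$ is equivalent to (\ref{tau}). So (\ref{tau}) has exactly one positive
solution, and the zero of $G$ is $A_2^*$. \hfill$\blacksquare$

\medskip
\noindent\underline{Proof of Corollary~\ref{co:six}.} Let $h,a,c$ be as in the
previous proof, for $A=A_2^*$. By (\ref{start}) and (\ref{ea}),
$$
q_2^*=\beta A_2^*+a=A_2^*-h<A_2^*,
$$
and so $R(h)=A_2^*-h+c=q_2^*+c$. The equation $G(A_2^*)=0$ can now be written in two
ways:
$$
(1-\beta)q_2^*-\beta=\beta c-h,\qquad e^a-1=\beta(2-e^{-c}).
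$$
Convexity of the exponential, the second equality and (\ref{ac}) give
$$
h=\int_0^a(e^s-1)\,ds\le\frac{a(e^a-1)}2<\beta a\le\beta c.
$$
By the first equality, $q_2^*>\beta/(1-\beta)$.

Put $b^*\defi A_2^*-q$ and $J\defi\{b\ge0:\ \Delta(b)\le0\}$. By
Theorem~\ref{th:single}, a cycle with a multiple jump exists exactly for $b$ in
$E\defi\{b\in J:\ b\le b^*\}$. We use three facts about $J$.
\begin{itemize}
\item As a function of $r$, $\Delta=\psi(r)+q-\beta(q+r+1)$ is strictly convex and
tends to infinity. Its minimum $(1-\beta)(q-D)$ is attained at $r=-\ln(1-\beta)$,
that is, at $b=C$. So $J$ is empty if $q>D$, and otherwise it is a compact interval
containing $C$.
\item $\Delta(0)=(1-\beta)q-\beta$. So $0\in J$ if and only if
$q\le\beta/(1-\beta)$.
\item If $b^*\ge0$, then $A=A_2^*$ for $b=b^*$, and hence
$\Delta(b^*)=\beta(R(h)-R(b^*))$. So $b^*\in J$ if and only if $b^*\ge h$, that is,
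$q\le q_2^*$.
\end{itemize}
The conditions on $q$ in (a)--(f) partition $(0,\infty)$. In (a), $J$ contains $0$
and $b^*$, so $E=[0,b^*]$. In (c), $J=[\underline b,\bar b]$ contains $b^*$, so
$E=[\underline b,b^*]$. In (d), $J$ contains $C\le b^*$ but not $b^*$, so
$E=J=[\underline b,\bar b]$. In the remaining cases $E$ is empty: in (b) because
$b^*<0$, in (e) because $J$ is empty, and in (f) because $b^*\notin J$ and $b^*<C$.
\hfill$\blacksquare$

\end{document}
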